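\documentclass[letterpaper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Und}{\textsc{Undecided}}
\newcommand{\Gal}{\mathsf{Gallager}}
\newcommand{\Gp}{{\cal G}^{{\rm plant}}_{n,p,k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Message passing from a random coloring:\\ Gallager without the spectral step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Shimon and Vilenchik showed that Gallager's hard-decision decoder colors a sparse planted $3$-colorable graph if it starts from a coloring that is already more than $99\%$ correct. Such a start is usually supplied by a spectral method. We prove that no initial information is needed when ties are left undecided and the messages are updated in a large constant number of layers. Fix $k\ge3$ and a sufficiently large constant average degree. Started from a uniformly random coloring, the algorithm converges in $O(\log n)$ sweeps to the planted $k$-coloring, up to a renaming of the colors and a small forest of undecided vertices. The failure probability tends to zero as the degree grows. The colors emerge long after the computation tree has covered the graph, so the usual justification of density evolution does not apply. Our main tool is a new one. For every finite-alphabet layered protocol on a multipartite random graph of bounded expected degree, the density evolution equation holds for $c\log n$ sweeps, where $c$ does not depend on the number of layers.
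\end{abstract}

\section{Introduction and Results}

Properly coloring a $k$-colorable graph with $k\ge3$ colors is NP-hard, but random instances are often tractable. Alon and Kahale \cite{AK} gave an algorithm for random graphs of large constant average degree with a planted coloring. It first computes eigenvectors, which reveal the colors of most vertices, and then repairs the rest by local steps.

Ben-Shimon and Vilenchik \cite{BV} related these local steps to Gallager's message passing decoder for LDPC codes \cite{Gal}. They proved that the decoder recovers a planted $3$-coloring from an initial coloring with at most $n/120$ errors, and asked how distant the initial coloring may be. They expected a random coloring to leave the decoder stuck, because on average every vertex then sees all colors equally often.

A decoder is handed a noisy codeword, whereas a coloring algorithm is handed only the graph. So the random start is the case that decides whether Gallager's rule is a coloring algorithm in its own right.

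\subsection{Our Contribution}

We show that it is one. We keep the messages of \cite{BV}, each of which is a color or the symbol \Und, and we resolve every tie as \Und. We update the vertices in layers instead of all at once, as is common in LDPC decoding \cite{SLG}. At large constant degree this algorithm finds the planted coloring from almost all of the $k^n$ initial colorings. It is deterministic after the start, and it only counts and compares.

A random coloring has an accidental correlation of order $n^{-1/2}$ with the planted one. We show that at degree of order $d$ each sweep multiplies this correlation by $e^{\Theta(\sqrt d)}$. We must therefore follow a discontinuous iteration for $\Theta(\log n/\sqrt d)$ sweeps, with errors below the size of the signal. Density evolution \cite{RU} is normally justified by the absence of cycles in the computation tree. Here that tree grows by a factor $e^{\Omega(d)}$ per sweep, and it outgrows the graph after only $O(\log n/d)$ sweeps.

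Our second contribution, Theorem \ref{thm:DE}, removes this obstacle for every finite-alphabet layered protocol. Information can travel far in one sweep, but it cannot travel far \emph{and come back along the same path}: each edge of such a round trip costs a full sweep. We show that only round trips matter. With alphabet size $q$ and expected degrees at most $\Delta-1$, the error in the density evolution equation after $t$ sweeps is at most $(2q\Delta)^t n^{-1/2}\ln^3n$. For coloring, the error thus grows by a factor $O(d)$ per sweep, against $e^{\Theta(\sqrt d)}$ for the signal.

\subsection{The Planted Graph Coloring Distribution}

To sample from Ku\v{c}era's distribution $\Gp$ \cite{Kuc}, split $V=\{1,\dots,n\}$ uniformly at random into classes $V_1,\dots,V_k$ of equal size, and join each pair of vertices from different classes independently with probability $p$. The planted coloring $\varphi^*$ takes the value $i$ on $V_i$. We write
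\[ d=np/k \]
for the expected number of neighbors of a vertex in each class other than its own. Both $k$ and $d$ are constants. An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$.

\subsection{Our Result}

The algorithm $\Gal(G,\varphi,L)$, with initial coloring $\varphi$ and $L$ layers, is given in Figure \ref{fig:alg}. Let $Z_1,\dots,Z_k$ be independent standard Gaussians, and put
\[ \rho=\frac{\sqrt k}{(k-1)^{3/2}}\;\E\max_a Z_a . \]

\begin{thm}\label{thm:main}
For every $k\ge3$ there is $c>0$, and for every $\eps>0$ there is $d_0=d_0(k,\eps)$, such that the following holds for all constants $d\ge d_0$ and $L\ge d$ and all large $n$. With probability at least $1-e^{-cd}$, a graph $G$ from $\Gp$ is such that for at least $(1-\eps)k^n$ of the colorings $\varphi:V\to\{1,\dots,k\}$ there is a permutation $\pi$ of the colors for which:
\begin{enumerate}
\item $\Gal(G,\varphi,L)$ converges after $O(\log n)$ sweeps.
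\item The output equals $\pi\circ\varphi^*$ on at least $(1-e^{-cd})n$ vertices and is \Und{} on all others.
\item The \Und{} vertices induce a forest, and the output can be extended to a proper $k$-coloring of $G$ in linear time.
\item The first sweep in which $99\%$ of the messages $v\to w$ equal $\pi(\varphi^*(v))$ has index $(1\pm\eps)\frac{\ln n}{2\rho\sqrt d}$.
\end{enumerate}
\end{thm}

\begin{rem}
On such a graph, $r$ independent random starts all fail with probability at most $\eps^r$. Almost every $\varphi$ is at distance $(1-1/k-o(1))n$ from every renaming of $\varphi^*$. So the layered algorithm converges from the distance that was proposed in \cite{BV} as the limit for the parallel one.
\end{rem}

The closest earlier result on coloring from an uninformative start is due to Coja-Oghlan, Mossel and Vilenchik \cite{CMV}. They analyze belief propagation on expanders in which every vertex has exactly $d$ neighbors in each other class. Their real-valued messages start within $\exp(-\log^3n)$ of uniform, so that the iteration imitates the power method. They prove a success probability of $\Omega(1/n)$, or $\Omega(1)$ from an exactly balanced start. Linearized belief propagation and the non-backtracking spectrum \cite{AS,BLM} find a coloring correlated with $\varphi^*$ down to the Kesten--Stigum threshold, which we do not reach. All these analyses use an operator that acts linearly, or almost linearly, on the messages. Hard decisions have no such regime, since no message is ever close to uniform.

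Warning Propagation solves planted 3SAT of large constant density from a random start \cite{FMV}, but there the signs of the literals already point to the solution. For dense Gaussian matrices, Li, Fan and Wei \cite{LFW} analyze approximate message passing from a random start. For discrete dynamics on random graphs, the best studied case is majority dynamics from random opinions \cite{BCOTT}, where Goel and Sah \cite{GS} recently reached average degree $n^{\delta}$ for every fixed $\delta>0$. In coding theory, Korada and Urbanke \cite{KU} control unboundedly many iterations when boundedly many already make the error small. Our difficulty is the opposite one, a long initial period in which nothing visible happens.

\subsection{Structure of Paper}

Section \ref{sec:alg} describes the algorithm and states the density evolution theorem, which is proved in Section \ref{sec:DE}. Section \ref{sec:prop} collects properties of a random instance. Section \ref{sec:ode} studies the differential equation that selects the permutation $\pi$. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Section \ref{sec:disc} lists open problems.

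Outside Section \ref{sec:DE}, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. We write $o_d(1)$ for a quantity that tends to zero as $d\to\infty$, uniformly in $L\ge d$. The symbol $\|\cdot\|$ is total variation distance, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, also for matrices.

\section{Gallager's Algorithm with a Layered Schedule}\label{sec:alg}

\subsection{$\Gal$ for Colorability}

Every edge $\{v,w\}$ carries two messages, $v\to w$ and $w\to v$. The \emph{vote} of a collection of messages is the color $a$ if $a$ occurs in the collection strictly less often than every other color, and is \Und{} if there is no such color. For $1\le\ell\le L$, \emph{layer} $\ell$ consists of the vertices congruent to $\ell$ modulo $L$.

\begin{figure}[h]
\centering
\fbox{\parbox{.92\textwidth}{
$\Gal(G,\varphi,L)$:
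\begin{enumerate}
\item set every message $v\to w$ to $\varphi(v)$.
\item repeat the following \emph{sweep} until it changes no message:

for $\ell=1,\dots,L$, simultaneously replace each message $v\to w$ with $v$ in layer $\ell$ by the vote of the messages $u\to v$, $u\ne w$.
\item output, for each $v$, the vote of all messages $u\to v$.
\end{enumerate}}}
\caption{The layered algorithm}\label{fig:alg}
\end{figure}

We have omitted the constraint nodes of \cite{BV}, which only relay messages. The rule there gives \Und{} when two colors do not occur at all, and leaves other ties unspecified. With our convention the algorithm is exactly min-sum (max-product) message passing for the number of monochromatic edges. In the analysis we let the sweeps continue forever, which changes nothing.

\subsection{Density Evolution for Layered Protocols}

Fix an alphabet $\Sigma$ of size $q\ge2$, distributions $\mu_1,\dots,\mu_K$ on $\Sigma$, a symmetric nonnegative $K\times K$ matrix $(c_{\alpha\beta})$ with zero diagonal, and $\Delta\ge2$. Split $V$ into \emph{cells} $1,\dots,K$ of sizes $n_\alpha=\Theta(n)$. Join vertices of cells $\alpha$ and $\beta$ independently with probability $c_{\alpha\beta}/n$, and assume that all expected degrees are at most $\Delta-1$. Each vertex of cell $\alpha$ gets an independent \emph{mark} with law $\mu_\alpha$. Pairs of cells with $c_{\alpha\beta}=0$ are ignored from now on.

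\begin{defn}
A \textbf{layered protocol} runs in sweeps $0,1,2,\dots$. In each sweep the cells act in the order $1,\dots,K$, and each vertex of the acting cell sends one symbol to each neighbor. In sweep $0$ it sends its mark. Later, the symbol from $v$ to $w$ is a function of the sweep number, the cell and mark of $v$, and the multiset of pairs (cell of $u$, word received so far from $u$) over the neighbors $u\ne w$ of $v$.
\end{defn}

Let $\psi^t_{\beta\alpha}$ be the empirical distribution of the words in $\Sigma^{t+1}$ sent from cell $\beta$ to cell $\alpha$ during sweeps $0,\dots,t$. Let $\widehat\psi^{\,t}_\alpha$ be the prediction of density evolution. This is the law of the word sent by a randomly marked vertex of cell $\alpha$ that has $\mathrm{Po}(c_{\alpha\beta}n_\beta/n)$ other neighbors in each cell $\beta$, each sending a word with law $\psi^t_{\beta\alpha}$, all choices being independent.

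\begin{thm}\label{thm:DE}
For every layered protocol, whp, for all $t\ge0$ and all $\alpha,\gamma$ with $c_{\alpha\gamma}>0$,
\[ \|\psi^t_{\alpha\gamma}-\widehat\psi^{\,t}_\alpha\|\le(2q\Delta)^t\,\frac{\ln^3n}{\sqrt n}. \]
\end{thm}

\subsection{The Recursion for Colorings}

Call the update of layer $\ell$ in sweep $t$ \emph{step} $\tau=(t-1)L+\ell$. The initialization is sweep $0$, which consists of steps $1-L,\dots,0$. Define a $k\times k$ matrix $x_\tau$ by letting $x_\tau(i,a)$ be the number of messages equal to $a$ that vertices of $V_i$ send in step $\tau$, divided by $(k-1)dn/(kL)$. For any sequence write
\[ \bar x_\tau=\frac1L\sum_{j=0}^{L-1}x_{\tau-j}\qquad(\tau\ge0). \]
Let $J$ be the all-ones $k\times k$ matrix and $A=J-I$. For a nonnegative matrix $x$, let $F(x)(i,a)$ be the probability that $N_a<N_b$ for all $b\ne a$, where the $N_b$ are independent Poisson variables with means $d\,(Ax)(i,b)$.

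\begin{cor}\label{cor:rec}
Let $G$ be drawn from $\Gp$ and let $\varphi$ be uniformly random. Then whp
\[ x_\tau=J/k+e_\tau\quad(\tau\le0),\qquad x_{\tau+1}=F(\bar x_\tau)+e_{\tau+1}\quad(\tau\ge0), \]
where $|e_\tau|\le(2k(k+1)d)^{\tau/L}\,n^{-1/2}\ln^4n$ for all $\tau>-L$.
\end{cor}

\begin{proof}
Condition on the classes, and take as cells their intersections with the layers, ordered by layer. Then $\Gal$ is a layered protocol with $q=k+1$ and $\Delta=kd$, in which a vertex ignores what its own layer has sent in the current sweep. Whp the cell sizes, and the numbers of edges between cells, are within $O(\sqrt{n\ln n})$ of their expectations.

The prediction $\widehat\psi^{\,t}_\alpha$ does not depend on the receiving cell. Hence the color frequencies on the edges from one cell to any other agree with the corresponding row of $x_\tau$, up to a constant times the error in Theorem \ref{thm:DE}. In the prediction for step $\tau+1$, a vertex of $V_i$ therefore sees independent Poisson color counts whose means are $d(A\bar x_\tau)(i,\cdot)$, up to an error of the same order. Poisson laws are Lipschitz in their means, and the extra logarithm absorbs the constants.
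\end{proof}

Let $\cS$ be the space of matrices with zero row sums and zero column sums, and $\Pi$ the orthogonal projection onto it. Let $\cP$ be the space of matrices with identical rows of sum zero. A deviation in $\cS$ is a correlation with $\varphi^*$, and a deviation in $\cP$ is a global surplus of some color. Near the symmetric state, $F$ multiplies the first by about $\rho\sqrt d$ and the second by about $-(k-1)\rho\sqrt d$. In a parallel update the second would grow faster. With layers, each layer corrects the surplus left by the previous ones.

\section{Proof of Theorem \ref{thm:DE}}\label{sec:DE}

We may assume $(2q\Delta)^t\ln^3n\le\sqrt n$. Constants in this section depend on the model, but not on $t$ or $n$.

We work with the multigraph that has $\mathrm{Po}(\lambda_{\alpha\beta})$ edges between any two vertices of cells $\alpha$ and $\beta$, where $\lambda_{\alpha\beta}=c_{\alpha\beta}/(n-c_{\alpha\beta})$. Parallel edges are treated as leading to different neighbors. The multigraph is simple with probability bounded away from zero, and it is then distributed as the original graph. So it suffices to prove the theorem for the multigraph. Put $d_{\alpha\beta}=\lambda_{\alpha\beta}n_\beta$ and $\Lambda_{\alpha\beta}=\lambda_{\alpha\beta}n_\alpha n_\beta$.

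\subsection{Transcripts and Strategies}

The two ends of an edge speak alternately, and sweeps $0,\dots,t$ produce a \emph{transcript} $\eta\in\Sigma^{2t+2}$. Let $\nu_{\alpha\beta}=\nu_{\beta\alpha}$ be the empirical law of the transcripts between cells $\alpha$ and $\beta$. By the chain rule,
\begin{equation}\label{eq:factor}
\nu_{\alpha\beta}(\eta)=S_{\alpha\to\beta}(\eta)\,S_{\beta\to\alpha}(\eta).
\end{equation}
Here $S_{\beta\to\alpha}(\eta)$ is the product, over the symbols spoken by $\beta$, of their conditional probabilities given the preceding part of the transcript. After a prefix of probability zero we use the uniform law. We regard $S_{\beta\to\alpha}$ as a randomized \emph{strategy} for impersonating a neighbor of cell $\beta$. A strategy may react to what it hears.

A \emph{port} is an end of an edge. The \emph{star} $s$ of a vertex consists of its mark and the numbers $s(\beta,\eta)$ of its ports toward cell $\beta$ with transcript $\eta$. A star is \emph{legal} if its outgoing symbols obey the protocol. Let $Q_\alpha$ be the law of the star of a randomly marked vertex of cell $\alpha$ that has $\mathrm{Po}(d_{\alpha\beta})$ ports toward each cell $\beta$, and runs the protocol against independent copies of $S_{\beta\to\alpha}$. For a legal star,
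\begin{equation}\label{eq:Q}
Q_\alpha(s)=\mu_\alpha(\text{mark})\prod_\beta e^{-d_{\alpha\beta}}\prod_\eta\frac{(d_{\alpha\beta}S_{\beta\to\alpha}(\eta))^{s(\beta,\eta)}}{s(\beta,\eta)!}.
\end{equation}
Now give the vertex one additional, distinguished port toward $\beta$. The probability that its star is $s$ and the distinguished transcript is $\eta$ equals
\begin{equation}\label{eq:palm}
Q^\beta_\alpha(s,\eta)=Q_\alpha(s)\,s(\beta,\eta)/d_{\alpha\beta}.
\end{equation}
Let $r_{\alpha\beta}(\eta)=\sum_sQ^\beta_\alpha(s,\eta)$. All these objects are functions of $\nu$.

Classifying edges or vertices by their histories, and comparing with an independent model, is an idea used in \cite{CLR} and \cite{GS} for a bounded number of rounds. The next lemma allows logarithmically many.

\begin{lem}\label{lem:types}
There is a constant $C_1$ such that whp, for all $t$ and all $\alpha,\beta$,
\[ \|\nu_{\alpha\beta}-r_{\alpha\beta}\|\le\eps_t:=C_1q^t\sqrt{\ln n/n}. \]
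\end{lem}

\begin{proof}
Let $m_{\alpha\beta}(\eta)$ count the edges with transcript $\eta$, and let $m_{\alpha\beta}=\sum_\eta m_{\alpha\beta}(\eta)$. Whp $|m_{\alpha\beta}-\Lambda_{\alpha\beta}|\le\sqrt{n\ln n}$ for all pairs. There are $n^{O(q^{2t})}$ vectors of counts with this property. Fix one. This fixes $\nu$, $Q$ and $r$.

Let $(s_v)_{v\in V}$ be legal stars that give these counts from both sides. For fixed $\alpha,\beta,\eta$, consider the bipartite multigraphs $g$ with the degrees that the stars prescribe. Counting the matchings of the ports shows that the sum of $1/\prod_{u,v}g(u,v)!$ over these $g$ equals $m_{\alpha\beta}(\eta)!$ divided by the product of the factorials of the degrees. Hence the probability that the run produces the stars $(s_v)$ is at most
\[ \prod_v\frac{\mu(\text{mark of }v)}{\prod_{\beta,\eta}s_v(\beta,\eta)!}\;\prod_{\alpha<\beta}e^{-\Lambda}\lambda^{m}\prod_\eta m(\eta)!, \]
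where we drop the cell subscripts. By \eqref{eq:factor} and \eqref{eq:Q}, the ratio of this expression to $\prod_vQ(s_v)$ is
\[ \prod_{\alpha<\beta}e^{\Lambda}\Lambda^{-m}\prod_\eta\frac{m(\eta)!}{\nu(\eta)^{m(\eta)}}
\le n^{O(q^{2t})}\prod_{\alpha<\beta}e^{\Lambda-m}\Big(\frac m\Lambda\Big)^m\le n^{O(q^{2t})}. \]
We used $j!\le e(j+1)(j/e)^j$ and $e^{\Lambda-m}(m/\Lambda)^m\le e^{(m-\Lambda)^2/\Lambda}$. So the probability of the given counts is at most $n^{O(q^{2t})}$ times their probability under \emph{independent} stars with laws $Q_\alpha$.

Suppose that $\nu_{\alpha\beta}(X)<r_{\alpha\beta}(X)-\eps_t$ for some set $X$ of transcripts. Under independent stars, the number of ports from $\alpha$ toward $\beta$ with transcript in $X$ has mean $\Lambda r_{\alpha\beta}(X)$. To give our counts it must fall short of this mean by at least $\Lambda\eps_t/2$. It is a sum of $n_\alpha$ independent nonnegative variables $Y_v$ with bounded second moments. Such a sum falls short of its mean by $u$ with probability at most $\exp(-u^2/(2\sum\E Y_v^2))$, which here is $n^{-\Omega(C_1^2q^{2t})}$. For large $C_1$, a union bound over the counts and over $t$ finishes the proof.
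\end{proof}

\subsection{Round Trips Are Slow}

From now on $\nu$ is fixed and satisfies Lemma \ref{lem:types}. Let $T$ be the Galton--Watson tree with root in cell $\alpha$, in which a vertex of cell $\beta$ has a random mark and $\mathrm{Po}(d_{\beta\gamma})$ children in each cell $\gamma$. In the \emph{tree experiment}, the vertices of depth at most $t+1$ run the protocol, and each vertex of depth $t+2$ plays the appropriate strategy toward its parent. Let $Q'_\alpha$ be the resulting law of the star of the root.

\begin{lem}\label{lem:echo}
In the tree experiment, given the mark and the children of the root, the words that the root receives are independent. The law of each depends only on the cell of its sender.
\end{lem}

\begin{proof}
Fix the subtree of a child $v_1$ of the root, its marks, and the coin tosses of its strategies. It suffices to show that the word $v_1$ sends to the root does not depend on the word it receives from the root.

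Suppose two inputs give different outputs, and trace a differing symbol back to its cause. We obtain a walk from the root to the root along which differing symbols are sent at increasing times. The protocol never uses the word from $w$ when speaking to $w$, so the walk can reverse an edge immediately only at depth $t+2$. It therefore begins with a descent $v_1,\dots,v_{t+2}$, and later crosses the same edges upward in the opposite order.

Let $a_i$ and $b_i$ be the sweeps in which $v_i$ makes these downward and upward moves, with $a_{t+2}=b_{t+2}$. The moves of $v_{i+1}$ lie strictly between those of $v_i$, and each vertex acts at the same point of every sweep. Hence $b_i-a_i>b_{i+1}-a_{i+1}$. These are integers, so $b_1-a_1\ge t+1$, which is impossible.
\end{proof}

\begin{lem}\label{lem:tree}
$\|Q_\alpha-Q'_\alpha\|=O\big((2\Delta)^t\eps_t\ln n\big)$.
\end{lem}

\begin{proof}
Put $\bar\nu_{\alpha\beta}=\max(\nu_{\alpha\beta},r_{\alpha\beta},r_{\beta\alpha})$, which is symmetric in $\alpha,\beta$. We grow a tree of stars outward, to depth $t+1$. The root star has law $Q_\alpha$. Consider a port from cell $\beta$ toward cell $\gamma$ with transcript $\eta$, at a vertex of depth at most $t$, that does not lead to the parent. It is \emph{open} with probability $r_{\gamma\beta}(\eta)/\bar\nu_{\beta\gamma}(\eta)$ and \emph{closed} otherwise. To an open port we attach a child whose star is drawn from $Q_\gamma^\beta$, conditioned on the distinguished transcript being $\eta$. Thus a child with star $s$ appears with probability
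\begin{equation}\label{eq:child}
Q^\beta_\gamma(s,\eta)/\bar\nu_{\beta\gamma}(\eta).
\end{equation}

\emph{Domination.} Number the ports toward each cell, other than the one leading to the parent, in random order. This names the vertices of the grown tree in the same way as those of $T$. Let $U$ be a finite set of names, closed under taking parents, and prescribe compatible legal stars, with numbered ports, on $U$. By \eqref{eq:child}, the probability of growing these stars is the product of
\begin{itemize}
\item the probabilities of the marks and of the numbers of children in $T$,
\item one strategy factor for each port that leaves $U$, and
\item a factor $S_{\beta\to\gamma}S_{\gamma\to\beta}/\bar\nu=\nu/\bar\nu\le1$ for each edge inside $U$.
\end{itemize}
The first two items give the probability of the same stars in $T$ when the vertices of $U$ run the protocol and their other children play the strategies.

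This has two consequences. First, every outcome without a closed port is at most as likely as in the tree experiment. Hence $\|Q_\alpha-Q'_\alpha\|$ is at most the probability that some port is closed. Second, by summing over the stars, $U$ is grown with probability at most $\Pr[U\subseteq T]$. So all moments of the number $N_j$ of grown vertices of depth $j$ are bounded by those for $T$. The generating function recursion for $T$, with $\Delta(e^x-1)\le2\Delta x$ on $[0,1]$, then gives
\begin{equation}\label{eq:mgf}
\E\exp\big(N_j/(2\Delta)^j\big)\le e.
\end{equation}

\emph{Reversibility.} Let $\chi(s)$ be the sum of the closing probabilities of all ports of $s$. Then $\chi(s)$ is at most the degree, and
\[ \E_{Q_\alpha}\chi=\sum_\beta d_{\alpha\beta}\sum_\eta r_{\alpha\beta}\Big(1-\frac{r_{\beta\alpha}}{\bar\nu}\Big)\le\sum_\beta d_{\alpha\beta}\sum_\eta(\bar\nu-r_{\beta\alpha})\le3\Delta\eps_t. \]
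Consider paths from the root with prescribed cells $\alpha_0,\dots,\alpha_j$, stars $s_0,\dots,s_j$ and transcripts $\eta_1,\dots,\eta_j$. By \eqref{eq:palm} and \eqref{eq:child}, their expected number, multiplied by $n_{\alpha_0}$, is
\[ \prod_{i=0}^jn_{\alpha_i}Q_{\alpha_i}(s_i)\,w_i\Big/\prod_{i=1}^j\Lambda_{\alpha_{i-1}\alpha_i}\,\bar\nu_{\alpha_{i-1}\alpha_i}(\eta_i), \]
where $w_i$ counts the choices of distinct ports of $s_i$ for the path edges at that vertex. This expression is invariant under reversing the path. Writing $\E_\alpha$ when the root is in cell $\alpha$, we get
\[ \sum_\alpha n_\alpha\E_\alpha\sum_{v\text{ of depth }j}\chi(s_v)=\sum_\alpha n_\alpha\E_\alpha\big[\chi(s_{\rm root})N_j\big]. \]
Split the last expectation according to whether $N_j\le4(2\Delta)^j\ln n$. The first part is $O((2\Delta)^j\eps_t\ln n)$. By \eqref{eq:mgf} and Cauchy--Schwarz, the second is $O((2\Delta)^j/n)$. Since every $n_\alpha$ is $\Theta(n)$, summing over $j\le t$ bounds the expected number of closed ports as required.
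\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DE}]
Put $\eps'=(2\Delta)^t\eps_t\ln^2n$. The degree is Poisson under both $Q_\alpha$ and $Q'_\alpha$. So by Lemma \ref{lem:tree}, truncating the degree at $\ln n$, the expected number of ports of any specified kind differs by $O(\eps')$ under the two laws. Under $Q_\alpha$ these expectations are given by $r_{\alpha\beta}$, which is within $\eps_t$ of $\nu_{\alpha\beta}$.

Apply this first to received words. It shows that the law of a word received from cell $\beta$ in Lemma \ref{lem:echo} is within $O(\eps')$ of $\psi^t_{\beta\alpha}$. Apply it next to words sent toward cell $\gamma$. Under $Q'_\alpha$ the received words form a Poisson process, and the word sent on a port is a function of the mark and the other received words. The expected number of ports toward $\gamma$ that send a word in a set $X$ is therefore $d_{\alpha\gamma}\widehat\psi^{\,t}_\alpha(X)+O(\eps')$. Hence $\|\psi^t_{\alpha\gamma}-\widehat\psi^{\,t}_\alpha\|=O(\eps')=O((2q\Delta)^tn^{-1/2}\ln^{5/2}n)$.
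\end{proof}

\section{Properties of a Random $\Gp$ Instance}\label{sec:prop}

Here $G$ is drawn from $\Gp$ and $d$ is large in terms of $k$. The first two propositions adapt results of \cite{AK,BV}. We include proofs because we need them for all $k$. Put $r_0=\lceil\ln n/\sqrt d\,\rceil$.

\begin{prop}\label{prop:sparse}
Whp, (a) every nonempty set $U$ of at most $n/(200k)$ vertices spans fewer than $d|U|/60$ edges, and (b) every set $U$ of at most $r_0+1$ vertices spans at most $|U|$ edges.
\end{prop}

\begin{proof}
Some set of size $u$ violates (a) with probability at most $[(en/u)(30eku/n)^{d/60}]^u$, and violates (b) with probability at most $(Cd)^{u+1}u/n$. Both bounds sum to $o(1)$. We note for later use that the first is $e^{-\Omega(n)}$ when $u=\Omega(n)$.
\end{proof}

\begin{defn}
The \textbf{core} $H$ is the largest set of vertices such that each $v\in H$ has at least $d/2$ neighbors in $H\cap V_j$ for every $j\ne\varphi^*(v)$, and at most $d/10$ neighbors outside $H$.
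\end{defn}

The core is well defined, since these conditions are preserved under unions.

\begin{prop}\label{prop:core}
With probability at least $1-e^{-cd}$, we have $|H|\ge(1-e^{-cd})n$, and $G-H$ is a forest whose components have fewer than $r_0$ vertices.
\end{prop}

\begin{proof}
Fix a set $R$ of $r\le r_0$ vertices and expose $G-R$. Discard the vertices with fewer than $0.9d$ neighbors in some other class. Except with probability $e^{-\Omega(n)}$, there are at most $u=\lceil e^{-cd}n\rceil$ of them. Then repeatedly discard any vertex with more than $d/20$ discarded neighbors. If this happens $u$ times, some set of $2u$ vertices violates Proposition \ref{prop:sparse}(a), which has probability $e^{-\Omega(n)}$. So we may assume that at most $2u$ vertices are discarded. Let $H'$ be the set that remains. For $R=\emptyset$ we have $H'\subseteq H$, which proves the bound on $|H|$.

Call $v\in R$ \emph{good} if it has at least $d/2$ neighbors in $H'\cap V_j$ for each $j\ne\varphi^*(v)$, and at most $d/20$ discarded neighbors. Given $G-R$, these events are independent of each other and of $G[R]$, and each fails with probability at most $e^{-cd}$.

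Suppose that $G[R]$ is connected and Proposition \ref{prop:sparse}(b) holds. Then every vertex outside $R$ has at most two neighbors in $R$, and at least half of the vertices of $R$ have at most four. If one of the latter, say $v$, is good, then $H'\cup\{v\}\subseteq H$. So if $R$ avoids $H$, at least $r/2$ of its vertices are not good. Therefore a given connected graph on $R$ with $m$ edges appears in $G-H$, while (b) holds, with probability at most $p^me^{-cdr}$.

Summing over trees on $r_0$ vertices gives at most $n(Cd)^{r_0}e^{-cdr_0}=o(1)$. Summing over cycles of length at most $r_0$ gives at most $\sum_{r\ge3}(kd)^re^{-cdr}\le e^{-cd}$.
\end{proof}

Let $T^*$ be the Galton--Watson tree whose root has a uniformly random class and layer, and in which every vertex has $\mathrm{Po}(d/L)$ children in each layer of each other class.

\begin{prop}\label{prop:local}
Let $g=g_n$ be a function of the ball of radius $O((\ln\ln n)^2)$ around a vertex, labeled by classes and layers. Suppose $|g|$ is bounded by a fixed polynomial in the size of the ball. Then whp $\frac1n\sum_vg(v)=\E g(T^*)+o(1)$.
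\end{prop}

\begin{proof}
Condition on cell sizes within $\sqrt{n\ln n}$ of $n/(kL)$. Every fixed moment of the size of the ball is $n^{o(1)}$, both in $G$ and in $T^*$. Breadth-first search couples the balls around two random vertices with two independent copies of $T^*$, with failure probability $n^{-1/2+o(1)}$. By Cauchy--Schwarz, the average has mean $\E g(T^*)+o(1)$ and variance $o(1)$.
\end{proof}

\section{The Limiting Differential Equation}\label{sec:ode}

When the signal reaches order $1/\sqrt d$, the recursion becomes nonlinear. For large $d$ it is then described by the following equation. Put $\sigma^2=(k-1)/k$ and, for a $k\times k$ matrix $y$,
\[ \Psi(y)=\sum_i\E\min_a\big(y(i,a)+\sigma Z_a\big). \]
This function is smooth and concave, with bounded derivatives. The entry $\nabla\Psi(y)(i,a)$ is the probability that $a$ attains the minimum in row $i$. The equation is
\begin{equation}\label{eq:ode}
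\dot z=\nabla\Psi(Az)-J/k.
\end{equation}
For a permutation $\pi$, with matrix $P_\pi$, define the \emph{margin}
\[ \Gamma_\pi(z)=\min_{i,\;b\ne\pi(i)}\big((Az)(i,b)-(Az)(i,\pi(i))\big). \]
It is Lipschitz, superadditive and positively homogeneous, and $\Gamma_\pi(P_\pi)=1$.

Adding a constant to a row of $z$ changes neither the margin nor the right side of \eqref{eq:ode}. So in this section we work in the space $\cS\oplus\cP$ of matrices with zero row sums. There the derivative of the right side at $0$ is $-\rho A$. Indeed, the derivative of $\nabla\Psi(y)(i,a)$ in $y(i,b)$ at $0$ is $\sigma^{-1}\E[Z_b;\,Z_a\text{ is smallest}]$, and this matrix acts as $-\rho$ on vectors of sum zero. Note that $A=-I$ on $\cS$ and $A=(k-1)I$ on $\cP$.

\begin{prop}\label{prop:ode}
For all $\eps,C_0>0$ there is an open subset $\Omega$ of the unit sphere of $\cS$, of normalized measure at least $1-\eps$, with the following property. For every sufficiently small $\kappa>0$ there is $t_*$ such that, whenever $\omega\in\Omega$ and $|z(0)-\kappa\omega|\le C_0\kappa^2$, the solution of \eqref{eq:ode} has $\Gamma_\pi(z(t_*))\ge12k^2$ for some $\pi$.
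\end{prop}

We first record the structure of $M=-\nabla^2\Psi(y)$. Its quadratic form is
\[ \langle w,Mw\rangle=\sum_i\sum_{a<b}M^i_{ab}\big(w(i,a)-w(i,b)\big)^2,\qquad M^i_{ab}=\int f_a(u)f_b(u)\prod_{h\ne a,b}T_h(u)\,du, \]
where $f_h$ and $T_h$ are the density and upper tail of $y(i,h)+\sigma Z_h$. In particular, $M^i_{ab}$ is bounded away from zero when $y(i,a)$ and $y(i,b)$ stay within bounded distance of the row minimum. Moreover,
\begin{equation}\label{eq:hazard}
M^i_{ab}\ge c\,\nabla\Psi(y)(i,b)\qquad\text{if $y(i,a)$ is minimal in row $i$ and $b\ne a$.}
\end{equation}
To see this, assume $y(i,a)=0$. The probability on the right is the same integral with $T_a$ in place of $f_a$. For $u\ge-1$ we have $T_a\le Cf_a$. The range $u<-1$ contributes at most $\int_{-\infty}^{-1}f_b\le C\int_{-1}^0f_b\le CM^i_{ab}$.

The convergence argument in the next lemma follows the one for the selection equation of population genetics \cite{AH,LA}.

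\begin{lem}\label{lem:conv}
Along every solution of \eqref{eq:ode}, $P(t)=\nabla\Psi(Az(t))$ converges to a stochastic matrix $P^*$. Either $P^*$ is a permutation matrix, or there are rows $i\ne j$, a color $a$, and colors $b,b'\ne a$ such that $P^*(i,a)$, $P^*(i,b)$, $P^*(j,a)$ and $P^*(j,b')$ are all positive.
\end{lem}

\begin{proof}
Put $y=Az$ and $U(P)=\langle P,AP\rangle$. Let $a_i=a_i(t)$ minimize row $i$ of $y$, so that $P(i,a_i)\ge1/k$. Since $\dot P=-M(AP)$, inequality \eqref{eq:hazard} gives
\begin{equation}\label{eq:U}
-\dot U=2\langle AP,M(AP)\rangle\ge c\sum_{i,b}P(i,b)\big((AP)(i,b)-(AP)(i,a_i)\big)^2.
\end{equation}
Thus the variance of $(AP)(i,\cdot)$ under $P(i,\cdot)$ is integrable in $t$. It is also Lipschitz in $t$, so it tends to zero. Let $P^*=\lim_m P(t_m)$ be a limit point, where $t_m\to\infty$. Then $(AP^*)(i,\cdot)$ takes a single value $c_i$ on the support of $P^*(i,\cdot)$, and $U(P(t))$ decreases to $U(P^*)$.

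The function $\cD(y)=\langle P^*,y\rangle-\Psi(y)$ is convex and nonnegative, with gradient $P^*-P$ and bounded Hessian. Hence $|P-P^*|^2\le C(\cD-\inf\cD)$. Also $\cD(y(t_m))\to\inf\cD$. To see this, shift each row of $y(t_m)$ to have minimum zero, which does not change $\cD$, and call the result $y_m$. Its entries on the support of $P^*$ stay bounded, and its other entries are nonnegative. So for each fixed $y'$,
\[ \cD(y')\ge\cD(y_m)+\langle P^*-P(t_m),y'-y_m\rangle\ge\cD(y_m)-o(1). \]

Let $X$ be the set of pairs $(i,b)$ with $(AP^*)(i,b)\ne c_i$. Then
\[ \dot\cD=\langle P^*-P,AP\rangle=\langle P-P^*,AP^*\rangle+U(P^*)-U(P)\le C\sum_{(i,b)\in X}P(i,b). \]
When $P$ is near $P^*$, each $a_i$ lies in the support of $P^*(i,\cdot)$. By \eqref{eq:U}, the right side is then at most $-C'\dot U$ for some $C'=C'(P^*)$. So $\cD-\inf\cD+C'(U-U(P^*))$ does not increase while $P$ is near $P^*$. It tends to zero along $(t_m)$ and is at least $c|P-P^*|^2$. This proves $P(t)\to P^*$.

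Now $y(t)/t$ tends to $AP^*$ minus a multiple of $J$. Entries of $y$ on the support of $P^*$ stay within bounded distance of their row minimum. Hence $c_i=\min_b(AP^*)(i,b)\le(k-1)/k<1$.

Call a row of $P^*$ \emph{mixed} if its support has at least two colors. If no row is mixed, then every $c_i$ is an integer, hence zero, and $P^*$ is a permutation matrix. Otherwise let $i$ be a mixed row, and suppose that it shares no color with another mixed row. Since $c_i<1$, it shares no color with any row. One of its colors has mass at most $1/2$, so $c_j\le1/2$ for all $j\ne i$. These $k-1$ rows use at most $k-2$ colors, so some column $b$ has sum $s>1$. At least two rows $j,j'$ use $b$, and
\[ s\le(s-P^*(j,b))+(s-P^*(j',b))=c_j+c_{j'}\le1, \]
a contradiction. So two mixed rows share a color.
\end{proof}

We exclude the second alternative by a volume argument. A different volume argument excludes mixed limits of best-response dynamics in \cite{SMK}. Our initial points lie on a submanifold, and we measure its volume with an indefinite form.

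\begin{proof}[Proof of Proposition \ref{prop:ode}]
Let $\Phi_t$ be the flow of \eqref{eq:ode}. The vector field is $-\rho Az+O(|z|^2)$, and $-\rho A$ is symmetric with top eigenvalue $\rho$ and top eigenspace $\cS$. By Gronwall's inequality, solutions that start at size $O(e^{-\rho r})$ have size $O(e^{\rho(t-r)})$ on $[0,r]$, and the distance between two of them grows by a factor $O(e^{\rho t})$. With variation of constants, this shows that
\[ \cE(\omega)=\lim_{r\to\infty}\Phi_r\big(e^{-\rho r}\omega+O(e^{-2\rho r})\big)\qquad(\omega\in\cS) \]
exists, uniformly in bounded $\omega$ and in the error term, and does not depend on the latter. It also shows that near $0$
\[ \cE(\omega)-\cE(\omega')=\omega-\omega'+O\big((|\omega|+|\omega'|)\,|\omega-\omega'|\big). \]
This is the usual parametrization of the unstable manifold. Put $\cE_t(\omega)=\Phi_t(\cE(\omega))=\cE(e^{\rho t}\omega)$.

Consider the form $[z,z']=\langle z,Az'\rangle$. On $\cS\oplus\cP$ we have $[z,z]=-|\Pi z|^2+(k-1)|z-\Pi z|^2$. For two solutions $z,z'$, concavity of $\Psi$ gives
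\[ \tfrac{d}{dt}[z-z',z-z']=2\langle Az-Az',\nabla\Psi(Az)-\nabla\Psi(Az')\rangle\le0. \]
So there is a ball $\mathcal B\subset\cS$ around $0$ such that, for all $\omega,\omega'\in\mathcal B$ and $t\ge0$, the vector $w=\cE_t(\omega)-\cE_t(\omega')$ has $[w,w]\le-|\omega-\omega'|^2/2$. In particular, the Lipschitz map $\Pi\cE_t$ is injective on $\mathcal B$. Its image has diameter $O(1+t)$, since the vector field is bounded.

The map $\cE$ is differentiable at almost every $\omega\in\mathcal B$. At such a point, $-[\cdot,\cdot]$ is positive definite on the image of $D\cE_t(\omega)$, which has dimension $(k-1)^2$. Let $\mathcal J_t(\omega)$ be the Jacobian of $\cE_t$ with respect to this inner product. Since $-[z,z]\le|\Pi z|^2$, it is at most the Jacobian of $\Pi\cE_t$. The area formula gives $\int_{\mathcal B}\mathcal J_t=O((1+t)^{(k-1)^2})$. By Fatou's lemma, the set of $\omega$ for which $\mathcal J_t(\omega)$ grows exponentially has measure zero.

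Tangent vectors satisfy $\dot v=-M(Av)$. Hence
\[ \tfrac d{dt}\ln\mathcal J_t=\sum_m\langle Av_m,M(Av_m)\rangle, \]
where $(v_m)$ is a basis of the image of $D\cE_t(\omega)$ that is orthonormal for $-[\cdot,\cdot]$. Suppose that the solution $\cE_t(\omega)$ satisfies the second alternative of Lemma \ref{lem:conv}. Let $w$ have entries $+1$ at $(i,a)$ and $(j,b')$, entries $-1$ at $(i,b)$ and $(j,a)$, and zeros elsewhere. Then $[w,w]\le-2$. The weights $M^i_{ab}$ and $M^j_{ab'}$ stay bounded away from zero, so $\langle v,Mv\rangle\ge c'\langle w,v\rangle^2$ for all $v$, with $c'>0$ independent of $t$. The span of the $v_m$ is a maximal negative definite subspace, so the form is nonnegative on its $[\cdot,\cdot]$-orthogonal complement. Therefore
\[ \tfrac d{dt}\ln\mathcal J_t\ge c'\sum_m[w,v_m]^2\ge-c'[w,w]\ge2c'. \]

Thus for almost every $\omega\in\mathcal B$ the limit $P^*$ is some $P_\pi$, and then $\Gamma_\pi(\cE_t(\omega))\to\infty$. This property is invariant under positive scaling of $\omega$, so it holds almost everywhere on the unit sphere. Choose $t'$ so that the open set $\Omega$ of unit vectors with $\max_\pi\Gamma_\pi(\cE_{t'}(\omega))>12k^2+1$ has measure at least $1-\eps$. By the uniformity in the definition of $\cE$, the time $t_*=t'+\rho^{-1}\ln(1/\kappa)$ works for all small $\kappa$.
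\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\varphi$ be uniformly random. Given $k$ and $\eps$, we choose a small $\kappa$, then $t_*$, then $d_0$, and finally let $n\to\infty$ with $d$ and $L$ fixed. We show that a Gaussian signal appears, grows without changing direction, selects a permutation, and then takes over the core.

\subsection{Linearization}

Define the symmetric solution by $u_\tau=1/k$ for $\tau\le0$ and $u_{\tau+1}J=F(\bar u_\tau J)$. Among $k$ independent $\mathrm{Po}(h)$ variables, a tie has probability at most $C/\sqrt h$. By induction, $1/k-C/\sqrt d\le u_\tau\le1/k$.

For an event $X$ determined by independent variables $N_b\sim\mathrm{Po}(h_b)$, we have $\partial\Pr[X]/\partial h_b=\E[(N_b-h_b)/h_b;\,X]$. Differentiating again shows that the second derivatives are at most $C/\min_bh_b$. Hence
\begin{equation}\label{eq:taylor}
|F(\bar u_\tau J+\delta)-u_{\tau+1}J-DF(\bar u_\tau J)\delta|\le Cd|\delta|^2\qquad\text{for }|\delta|\le1/(4k).
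\end{equation}
By symmetry, $DF(\bar u_\tau J)$ is scalar on each of four mutually orthogonal spaces: $\cS$, $\cP$, and the two eigenspaces of $A$ among the matrices with constant rows. On the last two, the eigenvalue is a bounded multiple of $d$ times the derivative in $h$ of the tie probability, at some $h=\Theta(d)$. By Cauchy--Schwarz, it is at most $Cd^{1/4}$ in absolute value. On $\cS$ and $\cP$ the eigenvalues are $\rho_\tau$ and $-(k-1)\rho_\tau$, where by the derivative formula and the central limit theorem
\[ \rho_\tau=(1+o_d(1))\rho\sqrt d\qquad\text{uniformly in }\tau. \]

Define scalars by $y^0_\tau=1$ for $\tau\le0$ and $y^0_{\tau+1}=\rho_\tau\bar y^0_\tau$, and put $a_\tau=\bar y^0_\tau$. This is the linear amplification of the signal. We have $a_{\tau+1}=a_\tau+(\rho_\tau a_\tau-y^0_{\tau+1-L})/L$. A joint induction gives
\begin{equation}\label{eq:a}
1+\frac{\rho_\tau-1}L\le\frac{a_{\tau+1}}{a_\tau}\le1+\frac{\rho_\tau}L\quad(\tau\ge0),\qquad\rho_{\tau-L}a_{\tau-L}\le\frac{a_\tau}2\quad(\tau\ge L),
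\end{equation}
since $L$ steps multiply $a_\tau$ by at least $e^{c\sqrt d}$.

\begin{lem}\label{lem:resp}
Let $y_\tau=b_\tau$ for $-L<\tau\le0$ and $y_{\tau+1}=\mu_\tau\bar y_\tau+b_{\tau+1}$ for $\tau\ge0$. Suppose that $|b_\tau|\le B_\tau$, where $B_{\tau+1}\ge(1+\beta/L)B_\tau$ and $1\le\beta\le L$. Suppose also that either (i) $|\mu_\tau|\le2\beta/3$ for all $\tau$, or (ii) $\mu_\tau\in[-2\mu,-\mu]$ for all $\tau$, where $0<2\mu\le L$. Then $|\bar y_\tau|\le6B_\tau/\beta$ for all $\tau\ge0$.
\end{lem}

\begin{proof}
Put $Y_\tau=\frac1L\sum_{s\le\tau}|y_s|$, so that $|\bar y_\tau|\le Y_\tau$ and $Y_0\le2B_0/\beta$. In case (i), $Y_{\tau+1}\le(1+\frac{2\beta}{3L})Y_\tau+B_{\tau+1}/L$. Since $(1+\frac{2\beta}{3L})/(1+\frac\beta L)\le1-\frac\beta{6L}$, induction gives $Y_\tau\le6B_\tau/\beta$. In case (ii),
\[ \bar y_{\tau+1}=\Big(1-\frac{|\mu_\tau|}L\Big)\bar y_\tau+\frac{|\mu_{\tau-L}|}L\,\bar y_{\tau-L}+\frac{b_{\tau+1}-b_{\tau+1-L}}L, \]
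where the middle term is absent for $\tau<L$. We have $B_{\tau-L}\le B_\tau/2$ and $|\mu_{\tau-L}|\le2|\mu_\tau|$. By induction, $|\bar y_{\tau+1}|\le6B_\tau/\beta+2B_{\tau+1}/L\le6B_{\tau+1}/\beta$.
\end{proof}

\subsection{A Gaussian Signal}

Put $\tau_0=\lceil(\ln\ln n)^2\rceil$ and $W=\Pi\bar x_{\tau_0}/a_{\tau_0}$.

\begin{prop}\label{prop:seed}
Whp $G$ is such that, over the choice of $\varphi$, the direction $\omega=W/|W|$ is asymptotically uniform on the unit sphere of $\cS$, and $n^{-1/2}/\ln n\le|W|\le n^{-1/2+o(1)}$ with probability $1-o(1)$.
\end{prop}

\begin{proof}
Write $n\Pi\bar x_{\tau_0}=\sum_vX_v$, where $X_v$ is the contribution of the current messages from $v$. Then $|X_v|\le C\deg(v)$, and $X_v$ is determined by the ball of radius $\tau_0+1$ around $v$ and its initial colors. The algorithm commutes with permutations of the colors, so $\E[X_v\mid G]=0$.

By Proposition \ref{prop:local}, whp the covariance of $n^{-1/2}\sum_vX_v$ given $G$ is within $o(1)$ of its value on $T^*$. That value commutes with permutations of the classes and of the colors. Their joint action on $\cS$ is absolutely irreducible, so the value is $s_n^2$ times the identity, for some $s_n\le n^{o(1)}$.

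To bound $s_n$ from below, fix a unit vector $w\in\cS$ and let $Y_v=w(\varphi^*(v),\varphi(v))$. Given $G$, the sum $\sum_vY_v$ has mean zero and variance $n/k^2$. By Proposition \ref{prop:local} again, whp
\[ \frac1n\,\E\Big[\sum_v\langle X_v,w\rangle\sum_uY_u\;\Big|\;G\Big]=\E_{T^*}\Big[\langle X_{\rm root},w\rangle\sum_uY_u\Big]+o(1), \]
where the last sum is over the ball that determines $X_{\rm root}$. The expectation on the right is the derivative at $\theta=0$ of $\E_{T^*}\langle X_{\rm root},w\rangle$ when vertices of class $i$ start with color $a$ with probability $(1+\theta w(i,a))/k$. On $T^*$ the incoming messages at a vertex are independent, so the recursion $x_{\tau+1}=F(\bar x_\tau)$ is exact. The derivative is therefore $a_{\tau_0}/k$. Cauchy--Schwarz now gives $s_n\ge a_{\tau_0}-o(1)$.

By Janson's theorem \cite{Jan}, a sum of $n$ variables bounded by $B$, with variance $s^2$ and a dependency graph of maximum degree at most $D\ge1$, is asymptotically normal if $nD^2B^3/s^3\to0$. Whp all degrees in $G$ are at most $\ln n$. The theorem then applies to $\sum_v\langle X_v,w\rangle$ for every unit $w\in\cS$, with $B,D=n^{o(1)}$ and $s^2\ge n/2$. So $\sqrt n\,Wa_{\tau_0}/s_n$ converges to a standard Gaussian on $\cS$.
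\end{proof}

\subsection{Growth of the Signal}

Assume from now on the conclusion of Corollary \ref{cor:rec} and the bounds on $|W|$ in Proposition \ref{prop:seed}. Assume also that each class sends $(1+o(1))(k-1)dn/(kL)$ messages in each step, which holds whp. The rest of the argument is deterministic.

Put $\xi_\tau=x_\tau-u_\tau J$, and let $\tau_1$ be the first step with $\sqrt d\,|W|a_{\tau_1}\ge\kappa$. By \eqref{eq:a},
\begin{equation}\label{eq:time}
a_{\tau_1}=n^{1/2+o(1)},\qquad\frac{\tau_1}L=(1+o_d(1))\frac{\ln n}{2\rho\sqrt d}.
\end{equation}

\begin{prop}\label{prop:grow}
There is $C_0=C_0(k)$ such that, for small $\kappa$, large $d$ and large $n$,
\[ |\sqrt d\,\bar\xi_{\tau_1}-\kappa\omega|\le C_0\kappa^2,\qquad|\xi_\tau|\le C\kappa\,a_\tau/a_{\tau_1}+o(1)\quad(0\le\tau\le\tau_1). \]
Moreover, $e_\tau=o(1)$ uniformly for $\tau\le\tau_1+4L$.
\end{prop}

\begin{proof}
We have $\xi_\tau=e_\tau$ for $\tau\le0$, and
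\[ \xi_{\tau+1}=DF(\bar u_\tau J)\bar\xi_\tau+e_{\tau+1}+g_{\tau+1}, \]
where $g_{\tau+1}$ is the remainder in \eqref{eq:taylor}. For $\tau\le\tau_0$, each step multiplies the bound on $\xi_\tau$ by at most a constant, so $|\xi_\tau|\le n^{-1/2+o(1)}$ and $|g_\tau|\le n^{-1+o(1)}$. We absorb these $g_\tau$ into $e_\tau$, so that $g_\tau=0$ for $\tau\le\tau_0$. By linearity $\xi=\xi'+\xi''$, where $\xi'$ is driven by $e$ and $\xi''$ by $g$.

\emph{The response to $e$.} Put $\theta=n^{-1/2}\ln^5n$ and $\beta=\rho\sqrt d/2$. Since $\ln(2k(k+1)d)\le\beta/2$ for large $d$, Corollary \ref{cor:rec} gives $|e_\tau|\le\theta(1+\beta/L)^\tau$. By \eqref{eq:a}, this is at most $\theta a_\tau^{2/3}$ for $\tau\ge0$, which proves the last assertion. Lemma \ref{lem:resp} applies to the three eigenspaces other than $\cS$, with case (ii) for $\cP$. It gives
\[ |\bar\xi'_\tau-\Pi\bar\xi'_\tau|\le C\theta a_\tau^{2/3}. \]
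For the component in $\cS$, put $v_\tau=\Pi\bar\xi'_\tau/a_\tau$, so that $v_{\tau_0}=W$. For $\tau\ge L$, comparing the recursions for $\Pi\bar\xi'_\tau$ and $a_\tau$ gives
\[ a_{\tau+1}(v_{\tau+1}-v_\tau)=\frac{\rho_{\tau-L}a_{\tau-L}}L(v_\tau-v_{\tau-L})+\frac{\Pi(e_{\tau+1}-e_{\tau+1-L})}L. \]
By \eqref{eq:a}, each increment of $v$ is at most half the largest of the previous $L$ increments, plus $O(\theta a_\tau^{-1/3})$. The first $L$ increments are $O(\theta)$. Hence $|v_{\tau+1}-v_\tau|=O(\theta\zeta^\tau)$ for some $\zeta<1$ that does not depend on $n$. Both $\zeta^{\tau_0}$ and $a_{\tau_0}^{-1/3}$ tend to zero faster than every power of $1/\ln n$. Therefore
\begin{equation}\label{eq:lin}
\bar\xi'_\tau=a_\tau\big(W+o(|W|)\big)\qquad\text{uniformly for }\tau\ge\tau_0.
\end{equation}

\emph{The response to $g$.} We show by induction that $|\bar\xi_\tau|\le2|W|a_\tau$ for $\tau_0\le\tau\le\tau_1$. If this holds before step $\tau$, then \eqref{eq:taylor} gives $|g_s|\le Cd|W|^2a_s^2$ for $0\le s\le\tau$. This bound grows by a factor of at least $1+\beta'/L$ per step, where $\beta'=1.9\rho\sqrt d$, and we extend it geometrically to negative $s$. Since $\rho_s\le2\beta'/3$, Lemma \ref{lem:resp} now applies to all four eigenspaces. It gives
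\[ |\bar\xi''_\tau|\le C\sqrt d\,|W|^2a_\tau^2\le C\kappa|W|a_\tau. \]
With \eqref{eq:lin}, this completes the induction for small $\kappa$.

Since $\kappa\le\sqrt d\,|W|a_{\tau_1}\le\kappa(1+C/\sqrt d)$, the same two estimates give the first assertion once $d\ge\kappa^{-2}$. The second follows from $|\xi_{\tau+1}|\le C\sqrt d\,|\bar\xi_\tau|+|e_{\tau+1}|$.
\end{proof}

\subsection{Selecting a Permutation}

Take $\Omega$ from Proposition \ref{prop:ode}, applied with $\eps/2$ and $C_0$. Fix $\kappa$ small enough for Propositions \ref{prop:ode} and \ref{prop:grow}, and take the corresponding $t_*$.

\begin{prop}\label{prop:select}
If $\omega\in\Omega$ and $d$ is large, then there are a permutation $\pi$ and a sweep ending before step $\tau_1+4L$ in which all but $e^{-cd}n$ of the messages $v\to w$ equal $\pi(\varphi^*(v))$.
\end{prop}

\begin{proof}
Put $z_\tau=\sqrt d\,\bar\xi_\tau$ and $\tau_2=\tau_1+\lfloor t_*L/\sqrt d\rfloor$. For large $d$ we have $\tau_2\le\tau_1+L/6$. By Proposition \ref{prop:grow}, \eqref{eq:a} and the trivial bound $|\xi_s|\le C$,
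\begin{equation}\label{eq:old}
|\xi_s|\le e^{-c\sqrt d}\quad(\tau_1-L<s\le\tau_1-L/3),\qquad\frac1L\sum_{\tau_1-L<s\le\tau_2}|\xi_s|\le\frac{C(1+t_*)}{\sqrt d}.
\end{equation}
In particular $|z_\tau|\le C(1+t_*)$ for $\tau_1\le\tau\le\tau_2$. By the central limit theorem, $F(\bar u_\tau J+z/\sqrt d)=\nabla\Psi(Az)+o_d(1)$ uniformly for bounded $z$. So in this range
\[ z_{\tau+1}-z_\tau=\frac{\sqrt d}L(\xi_{\tau+1}-\xi_{\tau+1-L})=\frac{\sqrt d}L\big(\nabla\Psi(Az_\tau)-J/k+o_d(1)\big). \]
This is a perturbed Euler scheme for \eqref{eq:ode} with step at most $d^{-1/2}$. By Gronwall's inequality and Propositions \ref{prop:ode} and \ref{prop:grow}, there is $\pi$ with $\Gamma_\pi(\bar x_{\tau_2})\ge11k^2/\sqrt d$.

We claim that $\Gamma_\pi(\bar x_\tau)\ge6k^2/\sqrt d$ for $\tau_2\le\tau\le\tau_2+3L$. Suppose this holds at step $\tau$. In the definition of row $i$ of $F(\bar x_\tau)$, each difference $N_b-N_{\pi(i)}$ with $b\ne\pi(i)$ then has mean at least $6k^2\sqrt d$ and variance at most $4kd$. By Chebyshev's inequality, every entry of $x_{\tau+1}$ is within $1/(4k)$ of that of $P_\pi$. Hence $\Gamma_\pi(x_{\tau+1})\ge1/2$.

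Now suppose that the claim holds before step $\tau$. If $\tau\le\tau_2+L/2$, write $\bar x_\tau=\bar x_{\tau_2}+\frac1L\sum_{\tau_2<s\le\tau}(x_s-x_{s-L})$. Superadditivity and the first bound in \eqref{eq:old} give $\Gamma_\pi(\bar x_\tau)\ge11k^2/\sqrt d-Ce^{-c\sqrt d}$. If $\tau>\tau_2+L/2$, at least half of the terms of $\bar x_\tau$ come after $\tau_2$. The second bound in \eqref{eq:old} then gives
\[ \Gamma_\pi(\bar x_\tau)\ge\frac14-\frac{C(1+t_*)}{\sqrt d}\ge\frac15. \]
This proves the claim. By the last display and Chernoff's bound, $|x_\tau-P_\pi|\le e^{-cd}$ for $\tau_2+L\le\tau\le\tau_2+3L$. This range contains a complete sweep.
\end{proof}

\subsection{Convergence}

The last stage follows the outline of \cite{AK,BV}, adapted to the layered schedule. Rename the colors so that $\pi$ is the identity. Call a vertex $v$ \emph{faulty} if some current message from $v$ differs from $\varphi^*(v)$.

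\begin{prop}\label{prop:end}
Suppose that $G$ satisfies the conclusions of Propositions \ref{prop:sparse} and \ref{prop:core}, and that at most $n/(500k)$ vertices are faulty at the end of some sweep. Then $\Gal$ converges within $O(\log n)$ further sweeps. Its output is $\varphi^*$ on $H$, and is $\varphi^*$ or \Und{} elsewhere.
\end{prop}

\begin{proof}
Suppose that $v\in H$ has at most $d/10$ faulty neighbors in $H$. In each vote at $v$, the color $\varphi^*(v)$ then occurs at most $d/5$ times, and every other color at least $d/2-d/10-1>d/5$ times. So every vote at $v$ gives $\varphi^*(v)$.

Let $U$ be the set of faulty core vertices at the start of a sweep. Suppose that more than $|U|/2$ core vertices are faulty at its end. Let $U'$ consist of the first $\lfloor|U|/2\rfloor+1$ of them, in the order of their updates. By the previous paragraph, each vertex of $U'$ has more than $d/10$ neighbors in $U\cup U'$. This set thus spans at least $d|U'|/20\ge d|U\cup U'|/60$ edges, contrary to Proposition \ref{prop:sparse}(a). So the number of faulty core vertices halves in every sweep, and after $O(\log n)$ sweeps it is zero forever.

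For $v\notin H$, let the \emph{height} of $v\to w$ be the length of a longest path in the forest $G-H$ that starts at $v$ and avoids $w$. The message is computed from core messages and from messages of smaller height. Suppose all of these are constant, and each is the planted color of its sender or \Und. Then none of them equals $\varphi^*(v)$. After one more sweep, $v\to w$ is therefore constant and equal to $\varphi^*(v)$ or \Und. Heights are less than $r_0$, so all messages are constant after $r_0$ more sweeps. The same reasoning applies to the output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Markov's inequality, whp $G$ is such that the conclusion of Corollary \ref{cor:rec} holds for a $1-o(1)$ fraction of the colorings $\varphi$. With probability at least $1-e^{-cd}$, the graph has this property and also those in Propositions \ref{prop:sparse}, \ref{prop:core} and \ref{prop:seed}. Since $\Omega$ is open, Proposition \ref{prop:select} then applies to at least a $1-\eps/2-o(1)$ fraction of the colorings.

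For each of these, items 1 and 2 follow from Proposition \ref{prop:end}. The \Und{} vertices lie in the forest $G-H$. Extending the output is a list coloring problem on a forest, which has the solution $\pi\circ\varphi^*$ and can be solved in linear time by dynamic programming. This is item 3.

By Proposition \ref{prop:grow}, in every step up to $\tau_1$ the fraction of messages that agree with $\pi\circ\varphi^*$ is at most $1/k+C\kappa+o(1)<0.99$. By Proposition \ref{prop:select}, this fraction exceeds $0.99$ in a sweep that ends before step $\tau_1+4L$. Item 4 follows from \eqref{eq:time}.
\end{proof}

\section{Discussion}\label{sec:disc}

At large constant degree, one local rule can do the work of both the spectral step and the refinement steps of Alon and Kahale. The proof uses two features of the decoder. The layers damp the global color imbalance and make the gain per sweep exponential in $\sqrt d$. Leaving out the recipient's own message makes round trips slow. The recoloring step of \cite{AK} does not leave that message out, so Lemma \ref{lem:echo} does not apply to it. We do not know whether it succeeds from a random start at constant degree. We also prove nothing about the parallel schedule $L=1$ or the fully sequential schedule $L=n$.

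Our constant $d_0$ is not explicit, because Proposition \ref{prop:ode} is not quantitative. It would be interesting to find the smallest degree at which hard decisions succeed, and to compare it with the Kesten--Stigum threshold. A related question is whether $\eps$ can be replaced by $o(1)$ for a fixed large $d$.

Finally, Theorem \ref{thm:DE} is not specific to coloring. It is informative for $c\log n$ sweeps, and some such limit is inherent in our proof, since eventually there are more possible transcripts than edges. Extending it to $C\log n$ sweeps for every $C$, for a suitable class of protocols, seems to be the main step toward a sharp threshold.

\begin{thebibliography}{99}
\small
\bibitem{AS} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem{AH} E.~Akin and J.~Hofbauer. Recurrence of the unfit. \emph{Math. Biosci.} 61, 1982.
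\bibitem{AK} N.~Alon and N.~Kahale. A spectral technique for coloring random 3-colorable graphs. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{BV} S.~Ben-Shimon and D.~Vilenchik. Message passing for the coloring problem: Gallager meets Alon and Kahale. arXiv:0710.3928, 2007.
\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz and L.-Y.~Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{BLM} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
\bibitem{CMV} A.~Coja-Oghlan, E.~Mossel and D.~Vilenchik. A spectral approach to analyzing belief propagation for 3-coloring. arXiv:0712.0171, 2007.
\bibitem{CLR} O.~Cooley, J.~Lee and J.~B.~Ravelomanana. Warning Propagation on random graphs. Preprint, 2021.
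\bibitem{FMV} U.~Feige, E.~Mossel and D.~Vilenchik. Complete convergence of message passing algorithms for some satisfiability problems. \emph{Proc. RANDOM}, 2006.
\bibitem{Gal} R.~G.~Gallager. Low-density parity-check codes. \emph{IRE Trans. Inform. Theory} 8, 1962.
\bibitem{GS} G.~Goel and A.~Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.
\bibitem{Jan} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 1988.
\bibitem{KU} S.~B.~Korada and R.~Urbanke. Exchange of limits: why iterative decoding works. arXiv:0802.1327, 2008.
\bibitem{Kuc} L.~Ku\v{c}era. Expected behavior of graph coloring algorithms. \emph{Proc. Fundamentals of Computation Theory}, 1977.
\bibitem{LFW} G.~Li, W.~Fan and Y.~Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. \emph{Proc. Natl. Acad. Sci. USA} 120, 2023.
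\bibitem{LA} V.~Losert and E.~Akin. Dynamics of games and genes: discrete versus continuous time. \emph{J. Math. Biol.} 17, 1983.
\bibitem{RU} T.~Richardson and R.~Urbanke. The capacity of low-density parity-check codes under message-passing decoding. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{SLG} E.~Sharon, S.~Litsyn and J.~Goldberger. Efficient serial message-passing schedules for LDPC decoding. \emph{IEEE Trans. Inform. Theory} 53, 2007.
\bibitem{SMK} B.~Swenson, R.~Murray and S.~Kar. On best-response dynamics in potential games. \emph{SIAM J. Control Optim.} 56, 2018.
\end{thebibliography}

\end{document}
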